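# Marginal stability of the dominant TAP minima in the zero-field Sherrington–Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact solutions of the Thouless–Anderson–Palmer (TAP) equations of the Sherrington–Kirkpatrick model in zero field. We keep the local minima that satisfy Plefka's criterion, and give each the weight $e^{-\beta rF_{TAP}}$. We prove that, at every temperature below the critical one and for every $r\le 1$, the minima whose Hessian has a fixed gap carry an exponentially small fraction of the weight, with probability tending to one. Hence, whenever minima satisfying the criterion exist, the dominant ones are marginal. The statement is quenched and uses no replica ansatz. If gapped minima dominated, the Becchi–Rouet–Stora–Tyutin (BRST) saddle point equations would hold, together with Plefka's criterion and a nonnegative complexity. We show that these three requirements are incompatible at every level of replica symmetry breaking.

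## I. Introduction

A description of the metastable states of a glass must say how many they are and how stiff they are. The two questions are linked. A state with a gapped Hessian survives a small change of the system, so that it can be followed, and counted, by the methods of equilibrium thermodynamics. A marginal state may disappear under the same change.

In the Sherrington–Kirkpatrick (SK) model the states are identified with solutions of the TAP equations [1], first counted by Bray and Moore [2]. Building on [3], Annibale, Cavagna, Giardina, Parisi and Trevigne [4] computed their quenched complexity by imposing the BRST supersymmetry. They obtained the Legendre transform of the Parisi free energy with respect to its largest breaking point. They left open whether this saddle point, or one that breaks the supersymmetry, describes the states that dominate the count.

The physics literature has since favoured the second possibility. Crisanti, Leuzzi, Parisi and Rizzo [5] found the supersymmetric solution unstable away from equilibrium. Aspelmeier, Bray and Moore [6] found a soft mode in the annealed calculation, and Parisi and Rizzo [7] traced it to the breaking of the supersymmetry. The resulting prediction, that the dominant states are marginal, was developed in [8, 9]. It has recently been carried down to the equilibrium free energy by replica calculations [10].

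Rigorous work has represented the equilibrium free energy as an extremum of a TAP functional [11]. It has also related supersymmetric formulas to annealed counts and to large deviations [12], and studied the marginal stability of TAP states at atypical free energies [13]. To our knowledge, it has not determined the stability of the solutions that dominate in a typical sample.

Here we prove the marginality prediction at the quenched level, in zero field, for minima that satisfy Plefka's criterion [14]. The result holds at every temperature below the critical one and for every Legendre parameter $r\le1$. This range contains the plain count, $r=0$, and the thermodynamic weight, $r=1$.

The proof has two parts. First, dominance of gapped states implies the BRST equations. The idea that these equations express the survival of the states when spins are added comes from [5, 8]. We make it rigorous by adding a small positive fraction of spins at once. Second, the equations have no admissible solution. Here we use a one-crossing property of the kind found by Lopatto [15] in his proof of full replica symmetry breaking. The method for that step is his. We give a complete proof because our order parameter need not minimize the Parisi functional.

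Section II states the results. Section III derives the BRST equations, and Section IV shows that they cannot be satisfied. Section V contains the conclusions.

## II. Stable states, marginal states

The couplings $J_{ij}=J_{ji}$, $i<j$, are independent $N(0,1/N)$, and $J_{ii}=0$. A bar denotes $N^{-1}\sum_i$. Functions act on vectors coordinatewise, and a vector used as a matrix is diagonal. For $m\in(-1,1)^N$ put $q=\overline{m^2}$ and $\chi=1-m^2$. The TAP free energy, multiplied by $\beta$, is

$$F(m)=-\frac\beta2\,m^TJm+\sum_iI(m_i)-\frac{N\beta^2}{4}(1-q)^2,\tag{1}$$

with $I(m)=m\tanh^{-1}m+\frac12\log(1-m^2)-\log2$. Its critical points solve

$$\tanh^{-1}m=\beta Jm-\beta^2(1-q)\,m,\tag{2}$$

and its Hessian is

$$A(m)=\chi^{-1}+\beta^2(1-q)-\beta J-\frac{2\beta^2}{N}mm^T.\tag{3}$$

Plefka's criterion is

$$x_P(m)=1-\beta^2\,\overline{\chi^2}>0.\tag{4}$$

For $\beta>1$ it discards the paramagnetic solution and forces $q>1-1/\beta$.

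For $\delta\ge0$ we call a solution **$\delta$-stable** if $x_P>0$ and $A\succeq\delta$, and we set

$$Z_\delta(r)=\sum_{m\ \delta\text{-stable}}e^{-rF(m)}.\tag{5}$$

By Sard's theorem the nonzero solutions are almost surely nondegenerate. The sums are therefore finite, and $Z_0$ runs over all local minima that satisfy (4).

**Theorem 1.** *Let $\beta>1$, $r\le1$ and $\delta>0$. There are $\delta'>0$ and $c>0$ such that, with probability tending to one as $N\to\infty$,*

$$Z_\delta(r)\le e^{-cN}Z_{\delta'}(r).\tag{6}$$

Since $Z_{\delta'}\le Z_0$, on the event $Z_0>0$ the lowest Hessian eigenvalue of a minimum drawn with weight $e^{-rF}$ tends to zero in probability.

The theorem also applies to the count at fixed free energy. Suppose that the minima with $F/N=f+o(1)$ carry a fraction $e^{-o(N)}$ of $Z_0(r)$ for some $r\le1$, as the Legendre transform of [4] assumes. Then all but an exponentially small fraction of them have a gap smaller than $\delta$.

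The proof does not need to know that the sums are nonempty. For large $\beta$ we check that they are at the end of Section III.A.

We now write the BRST equations. Let $0<q<1$, let $\zeta$ be a probability measure on $[0,q]$, and put $\gamma(t)=r\,\zeta([0,t])$. Let $\Phi$ solve

$$\partial_t\Phi+\frac{\beta^2}{2}\left(\Phi_{yy}+\gamma\,\Phi_y^2\right)=0,\qquad\Phi(q,y)=\log2\cosh y.\tag{7}$$

With $\mathsf B$ a Brownian motion and $Y_0=0$, define

$$dY_t=\beta^2\gamma(t)M_t\,dt+\beta\,d\mathsf B_t,\qquad M_t=\Phi_y(t,Y_t),\qquad v(t)=\mathbb EM_t^2.\tag{8}$$

The process $M$ is a martingale, $v(0)=0$, and $v'(t)=\beta^2\,\mathbb E\,\Phi_{yy}(t,Y_t)^2$ is continuous on $[0,q]$. For a Parisi matrix with overlap law $\zeta$, the supersymmetric equation $q_{ab}=\langle\langle m^am^b\rangle\rangle$ of [4] reads

$$v(t)=t\qquad\text{for }t\in\operatorname{supp}\zeta\cup\{q\}.\tag{9}$$

The factor $r$ in $\gamma$ is the rescaling of the breaking points found in [4]. Plefka's criterion becomes $v'(q)<1$.

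We say that a solution of (9) has a **last step** if $q$ is not an accumulation point of $\operatorname{supp}\zeta$. In that case let $q_1$ be the largest point of $\operatorname{supp}\zeta\cup\{0\}$ below $q$. On $[q_1,q)$ the function $\gamma$ equals a constant $x$, the largest breaking point, and $v(q_1)=q_1$.The Legendre transform with respect to $x$ assigns to this step the complexity

$$\Sigma=\frac{\beta^2x^2}{2}\int_{q_1}^q\big(t-v(t)\big)\,dt.\tag{10}$$

We use (10) only as a definition. Theorem 1 follows at once from the next two statements.

**Proposition 2.** *Let $\beta>1$, $r\in\mathbb R$ and $\delta>0$. There is $\delta'>0$ with the following property. If for no $c>0$ does (6) hold with probability tending to one, then (9) has a solution with $v'(q)<1$. If this solution has a last step with $x>0$, then $\Sigma\ge0$.*

**Proposition 3.** *Let $r\le1$. Every solution of (9) with $v'(q)<1$ has a last step, with $x>0$ and $\Sigma<0$.*

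## III. The quenched cavity calculation

The constants $C,c>0$ do not depend on $N$. We denote by $W$ a GOE matrix with the same off-diagonal entries as $J$, so that $\|W-J\|\to0$ in probability.

### A. Uniform estimates

The diagonal of (3) is unbounded. We control it through the following identity for $G_\chi=(\chi^{-1}-X)^{-1}$:

$$G_{\chi'}-G_\chi=(1+G_{\chi'}X)(\chi'-\chi)(1+XG_\chi).\tag{11}$$

Suppose that $\|X\|\le C$ and $\chi^{-1}-X\succeq\delta$. Following (11) along a segment shows that, if $\|\chi'-\chi\|_\infty$ is below a small constant, then

$$\chi'^{-1}-X\succeq3\delta/4,\qquad\|G_{\chi'}-G_\chi\|\le C\|\chi'-\chi\|_\infty.$$

When $\|J\|\le3$, distinct $\delta$-stable solutions are therefore separated by a constant in the sup norm. There are $e^{o(N)}$ integer vectors of length $o(\sqrt N)$. Hence a ball of radius $o(\sqrt N)$ contains at most $e^{o(N)}$ such solutions.

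The next lemma is a form of Subag's concentration principle for many orthogonal replicas [16].

**Lemma 4.** *Consider at most $e^{LN}$ deterministic functions $\psi$ on $\{|u|\le2\sqrt N\}$, with $L\ge1$ and the value $-\infty$ allowed. With probability at least $1-e^{-N}$, for each $\psi$ and all $u^1,\dots,u^K$ with $|u^k\cdot u^l|\le\kappa N$ for $k\ne l$,*

$$\frac1K\sum_k\Big[\frac\beta2u^k\cdot Wu^k+\psi(u^k)\Big]\le\mathbb E\sup_u\Big[\frac\beta2u\cdot Wu+\psi(u)\Big]+CN\sqrt{L(\kappa^2+1/K)}.$$

*Proof.* The supremum of the left side over the admissible tuples has mean at most the first term on the right. For each tuple the variance is at most $CN(\kappa^2+1/K)$. Gaussian concentration and a union bound conclude. ∎

**Lemma 5.** *There are events $\mathcal G_N$, of probability tending to one, on which the following hold uniformly as $N\to\infty$.*

*(a) We have $\|J\|\le3$. If $|U|\le\epsilon N$ with $\epsilon\le1/2$, then $\|J_{UU}\|\le C\sqrt{\epsilon\log(1/\epsilon)}+o(1)$.*

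*(b) For each $\kappa>0$ there is $K$ such that, for every $d\in(0,\infty)^N$, the matrix $\beta J-d$ has fewer than $K$ eigenvalues above $\beta^2\,\overline{1/d}+\kappa$.*

*(c) Let $|B|=N-o(N)$, $\chi\in(0,1]^B$ and $\beta^2\overline{\chi^2}\le1$. Let $A'$ differ from $\chi^{-1}+\beta^2\overline\chi-\beta J_{BB}$ by a negative semidefinite matrix of rank one and a matrix of norm $o(1)$. If $A'\succeq\delta$ for a fixed $\delta>0$, then*

$$\frac1N\operatorname{Tr}A'^{-1}=\overline\chi+o(1),\qquad1-\beta^2\overline{\chi^2}\ge\frac{\delta^2}{\beta^2+\delta^2}-o(1).$$

*(d) Fix $x>0$, $\Delta\in(0,1)$ and $C_0$. With $\xi_0$ standard Gaussian, put*

$$\sigma^2=\beta^2\Delta,\qquad\varphi(y)=x^{-1}\log\mathbb E\,[2\cosh(y+\sigma\xi_0)]^x.$$

*Let $b,a^1,\dots,a^K\in[-1,1]^N$ and $|y|\le C_0\sqrt N$. Suppose that $K\ge\kappa^{-2}$ and that $u^k=a^k-b$ satisfy $|u^k\cdot u^l/N-\Delta\delta_{kl}|\le\kappa$. Then*

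$$\frac1K\sum_k\Big[\frac{\beta}{2N}u^k\cdot Ju^k+\overline{ya^k-I(a^k)}\Big]\le\overline{\varphi(y-x\sigma^2b)}+\frac{x\sigma^2}{2}\overline{b^2}-\frac{x\sigma^2\Delta}{4}+o_\kappa(1),\tag{12}$$

*where $o_\kappa(1)\to0$ as $\kappa\to0$.*

*Proof.* By a diagonal argument it suffices to prove each statement with a fixed tolerance. Part (a) is the usual tail bound for the norm, with a union bound over $U$. Below, $\xi$ is a standard Gaussian vector.

(b) On $|u|^2=N$, the Sudakov–Fernique inequality compares $\frac\beta2u\cdot Wu$ with $\beta\,\xi\cdot u$. It gives

$$\mathbb E\sup_u\tfrac12\,u\cdot(\beta W-d)u\le\tfrac12N\beta^2\,\overline{1/d}.$$

Replacing $d_i$ by $\min(\theta\lceil d_i/\theta\rceil,1/\theta)$ costs $O(\theta)$ and leaves $e^{L(\theta)N}$ choices of $d$. Apply Lemma 4 to the top $K$ eigenvectors.

(c) For nonreal $z$, the Stieltjes transform of $\chi^{-1}-\beta J$ concentrates at speed $N^2$. By (11) it is Lipschitz in $\chi$. A net argument therefore makes Pastur's deformed semicircle law [17] uniform in $\chi$. Deleting $o(N)$ rows and columns has no effect.

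Along a subsequence, let the empirical law of $\chi$ converge to $\nu$, and let bars denote $\nu$-averages. The limiting transform satisfies

$$\mathsf g(z)=\hat{\mathsf g}\big(z+\beta^2\mathsf g(z)\big),\qquad\hat{\mathsf g}(\omega)=\int\frac{\nu(d\chi)}{\chi^{-1}-\omega}.$$

The gap makes $\mathsf g$ analytic on $(-\infty,\delta-\beta^2\overline\chi)$. The map $z(\omega)=\omega-\beta^2\hat{\mathsf g}(\omega)$ is nondecreasing for $\omega\le0$, and $z(0)=-\beta^2\overline\chi$. The identity $\mathsf g(z(\omega))=\hat{\mathsf g}(\omega)$ holds near $-\infty$, and so extends to all $\omega\le0$.

At $\omega=0$ this is the first claim. Its derivative there is $\mathsf g'\,(1-\beta^2\overline{\chi^2})=\overline{\chi^2}$. Since $\mathsf g'\le\delta^{-2}$, the second claim follows.

(d) We use an exponential form of Slepian's comparison, as in [18]. On $|u|^2=N\Delta$ consider the processes

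$$\tfrac\beta2\,u\cdot Wu+\beta\Delta\sqrt{N/2}\;\xi_0\qquad\text{and}\qquad\sigma\,\xi\cdot u.$$

Their covariances differ by $\beta^2(u\cdot u'-N\Delta)^2/2N\ge0$, which vanishes on the diagonal. Add to both the function $\psi(u)=\sum_i[y_i(b_i+u_i)-I(b_i+u_i)]$. Then $\mathbb Ee^{x\sup}$ is smaller for the first process.

On the first side, integrate $\xi_0$, which produces the term $-x\sigma^2\Delta/4$, and use Jensen's inequality. On the second side, drop the constraint on $|u|$. Site $i$ then contributes

$$\frac1x\log\mathbb E\exp x\big[\log2\cosh(y_i+\sigma\xi_i)-\sigma\xi_ib_i\big]=\varphi(y_i-x\sigma^2b_i)+\frac{x\sigma^2}{2}b_i^2.$$

If $|u|^2/N$ is only within $O(\kappa)$ of $\Delta$, rescale $u$ in the Gaussian terms, at a cost $o_\kappa(1)N$. Finally, take $(b,y)$ in a $\kappa\sqrt N$-net and apply Lemma 4 with $L=O(\log1/\kappa)$. By continuity, rational $x$ and $\Delta$ suffice. ∎

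*Remark.* For large $\beta$, stable solutions exist with probability tending to one. By [19] there are $\gamma_0>0$ and $s\in\{\pm1\}^N$ with $s_i(Js)_i\ge\gamma_0$ for all but $o(N)$ sites. In the ball $|m-s|^2\le\beta^{-20}N$, at most $4\beta^{-10}N$ sites have $\chi_i>\beta^{-5}$. Part (a) and a Schur complement give $A\succeq1/2$ there, and clearly $x_P>0$. At $m=\tanh(\beta Js)$, both $|m-s|$ and $|\nabla F|$ are $O(\beta^2e^{-\beta\gamma_0}\sqrt N)$. The ball therefore contains a $\frac12$-stable solution.

### B. Removing spins

A gap at one point need not persist in a ball of macroscopic radius, because a few coordinates may move far. We show that it does persist once a much smaller set of spins is deleted.

By Lemma 5(c), every $\delta$-stable solution has

$$x_P\ge p:=\frac{\delta^2}{2(\beta^2+\delta^2)}.$$

**Lemma 6.** *There are $\delta_1>0$ and $n$, depending only on $\beta$ and $\delta$, with the following property. Let $\epsilon_1\to0$ and $\epsilon_{\ell+1}=\epsilon_\ell^{1/4}$. On $\mathcal G_N$, for large $N$, each $\delta$-stable $m$ admits an index $\ell\le n$ and a set $T$ with $|T|\le2\epsilon_\ell^2N$, such that*

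$$A(m')_{T^cT^c}\succeq\delta_1\qquad\text{whenever }|m'-m|\le3\epsilon_\ell^{1/3}\sqrt N.$$

*Proof.* Fix a small constant $\theta$. Let $\tilde A$ be $A(m)$ with $\chi^{-1}$ replaced by $\tilde\chi^{-1}$, where $\tilde\chi=\min(1,\chi+\theta)$. By (11), $\tilde A\succeq3\delta/4$. Let $\tilde A^{U,s}$ be obtained from $\tilde A$ by lowering $\tilde\chi_i^{-1}$ to $s$ for $i\in U$.

Suppose that $|U|=o(N)$. Let $d$ equal $\tilde\chi^{-1}-p/2$ outside $U$, and $1/2-p/2$ on $U$. Then

$$\beta^2\,\overline{1/d}\le\beta^2\overline\chi+\frac p2\,\frac{1-p}{1-p/2}+C\theta+o(1)\le\beta^2\overline\chi+\frac p2-\frac{p^2}{4}+C\theta+o(1).$$

By Lemma 5(b), $\tilde A^{U,1/2}$ has at most $K$ eigenvalues below $p^2/8$, for some $K=K(\beta,\delta)$.

Put $2\delta_1=\min(\delta/2,p^2/8)$ and

$$D=\tilde\chi^{-1}-\tfrac12,\qquad P=D^{1/2}(\tilde A-2\delta_1)^{-1}D^{1/2}.$$

Then $\|P\|\le C$, and the preceding bound says that $P_{UU}$ has at most $K$ eigenvalues above $1$.

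Call $U$ *bad* if $\tilde A^{U,1}\not\succeq2\delta_1$. Since $\tilde\chi^{-1}-1\le(1-\theta/2)D$, a bad set supports a unit vector $u$ with $u\cdot Pu>1+\theta/2$. Suppose that there are $n$ disjoint bad sets of total size $o(N)$. Taking the trace of $P$ on the span of their vectors gives

$$n(1+\theta/2)\le K\|P\|+n.$$

We fix $n$ so large that this is impossible.

At step $\ell=1,2,\dots$, look for a bad set of size at most $\epsilon_\ell^{1/2}N$, disjoint from those already found. The search fails at some step $\ell\le n$. The union $T$ of the earlier sets has size at most $2\epsilon_\ell^2N$.

For $m'$ as in the statement, the set $U=\{i\notin T:|m_i'-m_i|>\theta/2\}$ has size at most $C\epsilon_\ell^{2/3}N$. It is therefore not bad. We have $\chi_i'\le\tilde\chi_i$ outside $T\cup U$, and $\chi'_i\le1$ on $U$. The other terms of (3) change by $o(1)$, and the claim follows. ∎

### C. Adding spins

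Let $\epsilon\to0$ with $\epsilon\ge N^{-1/10}$, and put $\rho=\epsilon^{1/3}$. Fix a set $S$ of $\lceil\epsilon N\rceil$ sites, with complement $B$, and write $m=(m_B,m_S)$.

The cavity system is $F(\cdot,0)$. We denote its Hessian by $A_B$. Let $\mathcal B(a)$ be the part of $(-1,1)^B$ within distance $\rho\sqrt N$ of $a$. Let $\mathcal T$ be the set of critical points $a$ of $F(\cdot,0)$ such that

$$A_B\succeq\delta_1\ \text{ on }\mathcal B(a),\qquad\frac{\beta^2}{N}\sum_{i\in B}(1-a_i^2)^2\le1-\frac p2.$$

The set $\mathcal T$ depends only on $J_{BB}$, and its points are more than $\rho\sqrt N$ apart. Define

$$w_a=e^{-rF(a,0)},\qquad h(a)=\beta J_{SB}\,a,\qquad\hat Z=\sum_{a\in\mathcal T}w_a\prod_{i\in S}\cosh^rh_i(a).\tag{13}$$

We write $\langle\cdot\rangle$ for the corresponding Gibbs average, over any number of replicas.

Finitely many errors $o(1)$ that are determined by $\epsilon$ and $N$ alone will occur. We let $\eta\to0$ so slowly that all of them, and $\epsilon$ itself, are $o(\eta^2)$. Call $a\in\mathcal T$ **regular** if

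$$\big\|J_{SB}A_B(b)^{-1}J_{BS}-(1-|a|^2/N)\big\|\le\eta\qquad\text{for all }b\in\mathcal B(a).\tag{14}$$

**Lemma 7.** *For each $a\in\mathcal T$,*

$$\mathbb P(\mathcal G_N,\ a\text{ not regular}\mid J_{BB})\le e^{-c\eta^2N}.$$

*On $\mathcal G_N$, if $a$ is regular, $F$ has exactly one critical point $m(a)$ in $\mathcal B(a)\times(-1,1)^S$. It is $\delta'$-stable, with $\delta'=\delta'(\beta,\delta)>0$, and*

$$\begin{gathered}|m_B(a)-a|^2\le C\epsilon N,\qquad|m_S(a)-\tanh h(a)|^2=o(\epsilon N),\\F(m(a))=F(a,0)-\sum_{i\in S}\log\cosh h_i(a)+o(\epsilon N).\end{gathered}\tag{15}$$

*Proof.* Cover $\mathcal B(a)$ in the sup norm, at resolution $\rho^{1/2}$, by $e^{o(N)}$ of its points. By (11) and $\|J\|\le3$, it suffices to check (14), with $\eta/2$, at these points.

At each of them $\|A_B^{-1}\|\le1/\delta_1$. Lemma 5(c) gives $N^{-1}\operatorname{Tr}A_B^{-1}=1-|a|^2/N+o(1)$. For a unit vector $u\in\mathbb R^S$, the vector $J_{BS}u$ has independent $N(0,1/N)$ entries and is independent of $J_{BB}$. Bernstein's inequality, with a union bound over the cover and over a net of $9^{|S|}$ vectors $u$, proves the first claim.

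Now let $a$ be regular. For fixed $m_S$, the function $F(\cdot,m_S)$ is $\delta_1/2$-strongly convex on $\mathcal B(a)$, and its gradient at $a$ has norm at most $C\sqrt{\epsilon N}$. Its minimizer is therefore within $C\sqrt{\epsilon N}\ll\rho\sqrt N$ of $a$. It lies in the open cube, since $I$ has infinite slope at $\pm1$.

Let $\Psi(m_S)$ be the minimum value. The Hessian of $\Psi$ is the Schur complement of the $BB$ block of $A$. By (14), the reaction $\beta^2J_{SB}A_B^{-1}J_{BS}$ cancels the Onsager term $\beta^2(1-q)$ up to $O(\eta)$. By Lemma 5(a), $\|J_{SS}\|=o(1)$. Hence

$$\nabla^2\Psi=(1-m_S^2)^{-1}+O(\eta).$$

Since $\Psi(0)=F(a,0)$ and $\nabla\Psi(0)=-h(a)$, we obtain

$$\Psi(m_S)=F(a,0)+\sum_{i\in S}\big[I(m_i)-I(0)-h_i(a)m_i\big]+\mathcal R(m_S),$$

with $|\mathcal R|\le C\eta\epsilon N$ and $|\nabla\mathcal R|\le C\eta\sqrt{\epsilon N}$.

This function has a unique critical point, at which $m_S=\tanh(h(a)-\nabla\mathcal R)$. That gives (15). The $BB$ block of $A$ is at least $\delta_1/2$, its Schur complement is at least $1/2$, and the off-diagonal block is bounded. Hence $A\succeq\delta'$. Finally, $x_P\ge p/2-o(1)$. ∎

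### D. Dominance makes the added spins typical

So far nothing requires the spins in $S$ to resemble those in $B$. We now use the hypothesis of Proposition 2, with the $\delta'$ of Lemma 7. It provides a subsequence and numbers $c_N\to0$ such that

$$\mathbb P\big(\mathcal G_N,\ Z_\delta>e^{-c_NN}Z_{\delta'}\big)\ge1/N.$$

Take $\epsilon_1=\max(\sqrt{c_N},N^{-1/10})$. Losing a factor $n$ in probability, we may fix an index $\ell$ such that the solutions with that index in Lemma 6 carry a weight at least $Z_\delta/n$. Put $\epsilon=\epsilon_\ell$, and choose $S$ uniformly at random, independently of $J$.

The set $T$ of each such solution lies in $S$ with probability at least $(\epsilon/2)^{2\epsilon^2N}=e^{-o(|S|)}$. So there is an event of probability $e^{-o(|S|)}$ on which the solutions with $T\subset S$ carry a weight at least $e^{-o(|S|)}Z_{\delta'}$.

We remove two much smaller events from it.

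* By Lemma 7 and Markov's inequality, the irregular points carry at most a fraction $e^{-c\eta^2N}$ of $\sum_aw_a$, outside an event of probability $e^{-c\eta^2N}$. On $\mathcal G_N$ each product in (13) is $e^{O(\sqrt\epsilon N)}$. They then also carry at most a fraction $e^{-c\eta^2N/2}$ of $\hat Z$.

* Fix $K$, $\kappa>0$ and a Lipschitz function $g:[-1,1]^K\to[-1,1]$. Call a $K$-tuple of $\delta'$-stable solutions *unbalanced* if the averages of $g(m_i^1,\dots,m_i^K)$ over $S$ and over all sites differ by more than $\kappa$. By Hoeffding's inequality for sampling without replacement, this has probability at most $2e^{-\kappa^2|S|/2}$ for each tuple. So the unbalanced tuples have total weight at most $e^{-\kappa^2|S|/4}Z_{\delta'}^K$, outside an event of probability $2e^{-\kappa^2|S|/4}$.

The remaining event still has probability $e^{-o(|S|)}$. This stays true if we impose the second condition for a slowly growing number of triples $(K,\kappa,g)$ from a countable dense family. We work on this event.

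Let $m$ be one of the solutions with $T\subset S$. The gradient of $F(\cdot,0)$ at $m_B$ has norm at most $C\sqrt{\epsilon N}$. By Lemma 6, there is a point $a\in\mathcal T$ within $C\sqrt{\epsilon N}$ of $m_B$.

If $a$ is regular, then $m=m(a)$. If $a$ is irregular, at most $e^{o(\eta^2N)}$ solutions lead to it, by the count following (11). Each of them has weight $e^{o(\eta^2N)}w_a$, by uniform continuity of $F/N$. Summing and using (15), we find

$$Z_{\delta'}\le e^{o(|S|)}\hat Z.\tag{16}$$

Conversely, $a\mapsto m(a)$ maps the regular points injectively to $\delta'$-stable solutions. Define

$$\mathcal D=\Big|\frac1{|S|}\sum_{i\in S}g\big(\tanh h_i(a^1),\dots,\tanh h_i(a^K)\big)-\frac1N\sum_{i\in B}g(a_i^1,\dots,a_i^K)\Big|.$$

By (15), a regular tuple with $\mathcal D>2\kappa$ is mapped to an unbalanced one. Together with (16), this gives

$$\langle\mathbf 1\{\mathcal D>2\kappa\}\rangle\le e^{-\kappa^2|S|/5}.$$

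We now freeze a value of $(S,J_{BB})$ for which our event has conditional probability $e^{-o(|S|)}$. From here on $\mathcal T$ and the $w_a$ are deterministic. The block $J_{BB}$ is the restriction of a matrix in $\mathcal G_N$, and $J_{SB}$ has its unconditioned Gaussian law.

Put $\lambda=\kappa^2/10$ and $\Lambda=\log\langle e^{\lambda|S|\mathcal D}\rangle$. With probability $e^{-o(|S|)}$ we have $\Lambda\le2\lambda\kappa|S|+1$. On the other hand, $\Lambda$ is a $C\sqrt{|S|}$-Lipschitz function of the standard Gaussian variables $\sqrt NJ_{SB}$. Concentration therefore gives $\Lambda\le3\lambda\kappa|S|$ with probability tending to one. In that case

$$\langle\mathbf 1\{\mathcal D>4\kappa\}\rangle\le e^{-\lambda\kappa|S|}.\tag{17}$$

### E. The BRST equations

Since $|S|\ge N^{9/10}$, the probability in (17) remains exponentially small in $|S|$ under changes of measure of size $e^{O(N^{3/4})}$. We make two such changes.

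First, split $\mathcal T$ into $N$ windows of width $1/N$ in $|a|^2/N$, and keep the window with the largest $\mathbb E\log\hat Z$. By concentration it carries a fraction at least $e^{-N^{3/4}}$ of $\hat Z$, with probability tending to one. Along a subsequence its self-overlap tends to some $q>0$.

Second, add to $\log w_a$ the independent perturbation

$$N^{3/8}\sum_{k\ge1}2^{-k}\theta_k\,X_k(a/|a|).$$

Here $\theta_k\in[1,2]$, and the $X_k$ are independent Gaussian processes with covariance $(e\cdot e')^k$ on unit vectors. Markov's inequality for the numerator and Jensen's inequality for the denominator show that (17) changes by at most a factor $e^{O(N^{3/4})}$, with probability tending to one.

Fix a site $1\in S$, and let $G^-$ be the resulting measure without the factor $\cosh^rh_1$. Write $R_{kl}=a^k\cdot a^l/N$. We use three standard facts.

1. For a suitable choice of the $\theta_k$, the overlaps under $G^-$ satisfy the Ghirlanda–Guerra identities asymptotically [20, §3.2]. The proof needs only a constant self-overlap and fluctuations $o(N^{3/4})$ of the logarithm of the partition function. Here these fluctuations are $O(\sqrt N)$.

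2. An overlap array satisfying these identities is nonnegative and ultrametric. It is determined by the law $\zeta$ of $R_{12}$, and it is a limit of arrays of finite Ruelle cascades [20, Ch. 2]. Averages involving an independent Gaussian cavity field, here $h_1$ with covariance $\beta^2R_{kl}$, are continuous in the law of the array [20, §1.3].

3. Tilting a cascade by $e^{r\log\cosh h_1}$ leaves its overlap law unchanged. Given the overlaps, the fields of $K$ replicas are then the endpoints $Y_q^1,\dots,Y_q^K$ of copies of (8). The Brownian motions of copies $k$ and $l$ coincide up to time $R_{kl}$ and are independent afterwards. This is the Bolthausen–Sznitman invariance; see [20, Ch. 4] and [21].

The sites of $S$ are exchangeable. So (17) gives, along a subsequence and for all continuous $\psi$ and $g$,

$$\lim\mathbb E\Big\langle\psi(R)\,\frac1N\sum_{i\in B}g(a_i^1,\dots,a_i^K)\Big\rangle=\mathbb E\big[\psi(R)\,g(M_q^1,\dots,M_q^K)\big].\tag{18}$$

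For $K=1$ this gives $v(q)=q$, and in particular $q<1$. It also gives

$$v'(q)=\beta^2\,\mathbb E(1-M_q^2)^2\le1-p/2.$$

For $K=2$ and $g=a^1a^2$ it gives $\int\psi(t)(t-v(t))\,\zeta(dt)=0$. This proves (9), and with it the first part of Proposition 2.

## IV. Connections with the supersymmetric complexity

### A. A preliminary step: existing states have nonnegative complexity

We complete the proof of Proposition 2. Suppose that the solution just obtained has a last step with $x>0$. Then $q_1\in\operatorname{supp}\zeta$. Put $\Delta=q-q_1$ and $\sigma^2=\beta^2\Delta$.

Take a small $\kappa>0$ and $K\ge\kappa^{-2}$. In the limiting array, all overlaps of $K$ replicas lie in $[q_1-\kappa,q_1]$ with positive probability. Indeed, suppose that this holds for $k$ replicas. By ultrametricity and the Ghirlanda–Guerra identities, it holds for $k+1$ with conditional probability at least

$$\zeta([0,q_1])-\frac1k\,\zeta([0,q_1-\kappa))>0.$$

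Consider replicas $a^1,\dots,a^K\in\mathcal T$ whose overlaps are within $2\kappa$ of $q_1$. Extend them by zero on $S$, and set

$$b=\frac1K\sum_ka^k,\qquad y=\frac1K\sum_k\tanh^{-1}a^k,\qquad u^k=a^k-b.$$

Then $u^k\cdot u^l/N=\Delta\delta_{kl}+O(\kappa)$. The TAP equations of the cavity system give $|\tanh^{-1}a^k|\le C\sqrt N$ and, up to a negligible error,

$$\beta J_{BB}u^k=\tanh^{-1}a^k-y+\beta^2(1-q)u^k.$$

Insert this in (12). Both sides become site averages of continuous functions of $(\tanh^{-1}a_i^k)_k$ with at most linear growth. These are uniformly integrable. We may therefore apply (18), with $\psi\ge0$ supported on the overlaps just described.

Now let $\kappa\to0$. The fields become conditionally independent copies of $Y_q$ given $Y_{q_1}$, so that

$$b\to M_{q_1},\qquad y\to y_*:=\mathbb E[Y_q\mid Y_{q_1}]=Y_{q_1}+x\sigma^2M_{q_1}.$$

Since $\varphi=\Phi(q_1,\cdot)$ and $-I(M_q)=\Phi(q,Y_q)-M_qY_q$, we obtain

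$$\mathbb E\,\Phi(q,Y_q)-\frac12\mathbb E\,M_q(Y_q-y_*)+\frac{\sigma^2}{2}(1-q)\le\mathbb E\,\Phi(q_1,Y_{q_1})+\frac{x\sigma^2q_1}{2}-\frac{x\sigma^2\Delta}{4}.\tag{19}$$

Given $Y_{q_1}$, the density of $Y_q$ is proportional to

$$e^{-(y-Y_{q_1})^2/2\sigma^2}\cosh^xy.\tag{20}$$

Integration by parts in (20), together with (9), gives

$$\mathbb E\,M_q(Y_q-y_*)=\sigma^2(1-q+x\Delta).$$

Itô's formula gives

$$\mathbb E\,\Phi(q,Y_q)-\mathbb E\,\Phi(q_1,Y_{q_1})=\frac{x\beta^2}{2}\int_{q_1}^qv\,dt.$$

Thus (19) reads $\int_{q_1}^qv\,dt\le q_1\Delta+\Delta^2/2$, which is $\Sigma\ge0$. Proposition 2 is proved. ∎

### B. The general saddle point

The last ingredient is specific to the SK model. Its proof follows the method of [15].

**Lemma 8.** *Let $\gamma\ge0$ be nondecreasing and equal to $x\in(0,1]$ on $[q_1,q)$. Then $v'$ is quasiconvex on $[q_1,q]$, that is, its sublevel sets are intervals.*

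*Proof.* Quasiconvexity passes to pointwise limits, so we may assume that $\gamma$ is a step function. We use the time $s=\beta^2t$. In this proof,

$$m=\Phi_y,\quad\chi=\Phi_{yy},\quad z=-\frac{\chi_y}{2\chi},\quad k=x\chi,\quad j=z_y-k,\quad e=zj-j_y.$$

Let $\Gamma(s)=\mathbb E\chi^2=v'/\beta^2$. It suffices to show that, inside the last step, $\Gamma'=0$ implies $\Gamma''>0$.

*The backward equation.* On the last step, $\chi$ is the mean of $\cosh^{-2}$ plus $x$ times the variance of $\tanh$, under a law of the form (20). The higher derivatives of $\Phi$ are combinations of joint cumulants of derivatives of $\log\cosh$. Each such cumulant is bounded by a multiple of that mean or of that variance. Hence $z$ and its derivatives are bounded.

Let $L=-\partial_s-\frac12\partial_y^2-\gamma m\,\partial_y$. Differentiating (7) on the last step gives

$$L\chi=k\chi,\qquad Lz=-2zj,$$

$$(L+2z\partial_y+2j+k)\,j=0,\qquad(L+2z\partial_y+z_y+4j)\,e=3zj^2.$$

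At $t=q$ we have $z=m$, $j=(1-x)\chi$ and $e=3zj$. The maximum principle gives $j\ge0$. For $y>0$ it follows that $z\ge xm>0$. Since $e$ is odd, the maximum principle on the half-line then gives $e\ge0$ for $y>0$.

On every step we also have $L\chi_y=3\gamma\chi\chi_y$. Hence $\chi_y\le0$ for $y>0$ at all times.

*The forward equation.* Write the density of $Y$ as $e^{\gamma\Phi-V}$. Between the jumps of $\gamma$, the function $e^{-V}$ solves the heat equation. At a jump, $V$ increases by a positive multiple of $\Phi$.

Conditioning a Brownian path on its endpoint shows that $V-y^2/2s$ is even and has bounded derivatives. It is also convex, by Prékopa's theorem. Thus $V_{yy}>0$.

Between jumps, $f=V_{yyy}$ solves

$$f_s=\tfrac12f_{yy}-V_yf_y-3V_{yy}f.$$

It is odd, it vanishes initially, and at each jump it changes by a positive multiple of $\chi_y$. Therefore $V_{yyy}\le0$ for $y>0$.

*The second derivative.* Put

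$$w=\chi^2e^{x\Phi-V},\qquad\phi=2z^2-k,\qquad H=z-xm+V_y.$$

Then

$$w_y=-(3z+H)w,\qquad H_y=j+V_{yy}>0,\qquad\phi_y=2z(2j+3k).$$

Using $\frac d{ds}\mathbb Ef=-\mathbb ELf$ twice, we find

$$\Gamma'=2\int w\phi,\qquad\frac12\Gamma''=\int w\left[2\phi^2+2j^2+4jk+3k^2-8z^2j-24z^2k\right].$$

Two integrations by parts give

$$\int w\,\phi\,(H^2-H_y)=\int w\left[\phi_{yy}-6z\phi_y+(9z^2-3z_y)\phi\right],$$

where $\phi_{yy}=4j^2+10jk+6k^2+4zj_y-12z^2k$. Substituting, we obtain

$$\frac12\Gamma''=\int w\,(\phi\,\Theta+2ze),\qquad\Theta=2j+\frac12\left(H^2-V_{yy}-z^2-k\right).\tag{21}$$

The derivative of $\Theta$ is

$$\Theta_y=zj-2e+HH_y-\tfrac12V_{yyy}.$$

Suppose now that $\Gamma'=0$, and set $\tau(y)=w(y)^{-1}\int_y^\infty w\phi$. On $y>0$ the function $\phi$ is increasing and has zero integral against $w$. So $\tau(0)=0$, and $\tau>0$ for $y>0$.

We also have $\tau\le z$. Indeed,

$$\big(w(z-\tau)\big)_y=w\,\big(j-z^2-zH\big).$$

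The last factor is nonincreasing for $y>0$, because $j_y\le zj$, $z_y\ge j$ and $zH$ is increasing. Since $w(z-\tau)$ vanishes at $0$ and at infinity, it is nonnegative.

One more integration by parts in (21) gives

$$\frac14\Gamma''=\int_0^\infty w\Big[2(z-\tau)e+\tau\Big(zj+HH_y-\frac12V_{yyy}\Big)\Big]dy.$$

Every term is nonnegative, and $\tau HH_y>0$. ∎

*Proof of Proposition 3.* If $q$ were an accumulation point of $\operatorname{supp}\zeta$, then (9) would give $v'(q)=1$. So there is a last step.

Suppose that $x\le0$. Then (20) is at least as log-concave as a Gaussian of variance $\sigma^2=\beta^2(q-q_1)$. The Poincaré inequality gives

$$q-q_1=\mathbb E\operatorname{Var}(M_q\mid Y_{q_1})\le\sigma^2\,\mathbb E(1-M_q^2)^2=(q-q_1)\,v'(q).$$

This contradicts $v'(q)<1$.

Hence $0<x\le r\le1$, and Lemma 8 applies. The set $\{v'\le1\}$ is an interval containing $q$. By (9) the mean of $v'$ on $[q_1,q]$ is $1$, while $v'(q)<1$. So $v'>1$ on an initial interval of positive length, and $v'\le1$ afterwards.

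The function $v(t)-t$ therefore first increases strictly from zero, and then decreases back to zero. Its integral is positive, and so $\Sigma<0$. ∎

Propositions 2 and 3 together prove Theorem 1.

## V. Conclusions

Inequality (6) answers the question left open in [4] for the zero-field model with $\beta>1$ and $r\le1$. Among the TAP minima that satisfy Plefka's criterion, those with a gapped Hessian never dominate. Whenever such minima exist, softer ones outweigh them by an exponential factor.

The supersymmetric calculation still has a precise role. Its saddle point equations, including the rescaling of the breaking points by $r$, are necessary conditions for gapped states to dominate. In the SK model they fail because a solution cannot satisfy Plefka's criterion and have a nonnegative complexity at the same time.

We have not computed the complexity of the marginal states. Nor have we decided whether their soft modes are isolated or belong to the bulk of the spectrum. The restriction $r\le1$ enters only through the sign of $j$ in Lemma 8, and that lemma also uses the absence of a field. The argument of Section III suggests that similar necessary conditions hold for $p$-spin models, where gapped states are expected to dominate in part of the spectrum.
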